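\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\newtheorem{Thm}{Theorem}
\newtheorem{Lem}{Lemma}
\newcommand{\ind}{\perp\!\!\!\perp}
\newcommand{\pa}{\mathrm{pa}}

\begin{document}
\title{On a pooled conditional distance covariance for categorical data: Sharp sample size exponents for sparse feature screening and strongly faithful networks of bounded degree}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Conditioning on several categorical variables with many levels leaves most partial tables nearly empty. We determine how many observations are needed to select features and to learn networks in this situation, with no lower bound on any cell probability. First, let a response with $J$ categories depend on at most $d$ of $K$ arbitrarily dependent features with $I$ categories. For fixed $d$, a fixed small accuracy, and $20d\le K\le \exp\{(I^dJ)^{1/6}\}$, the minimax sample size for finding at most $d$ nearly sufficient features has the exact order $(I^{2d}J^2\log K)^{1/3}+(I^{6d}J^2\log K)^{1/7}$. Second, the same expression with $J=I$ is the minimax sample size for learning the equivalence class of a strongly faithful Bayesian network with bounded degree, at most $d$ parents per node and unknown ordering, up to a factor $(\log I)^{4/7}$ when $d\ge3$. For fixed $K$, the exponent of $I$ is therefore $4/3$ for forests and $(6d+2)/7$ for $d\ge2$. Finally, a single general-purpose conditional independence test with $d$ confounders needs polynomially more observations. The upper bounds use a distance covariance that pools the partial tables before squaring, and whose null tail has an explicit bound at every sample size.
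\end{abstract}

\section{Introduction}
Diagnosis codes, haplotypes and occupations are categorical variables with hundreds of levels, and even their two-way tables are sparse. Tests based on distance covariance were designed for such tables \cite{Z19,BS}. Zhang \cite{Z24} proved that this functional is B-robust and that it gives consistent marginal screening when the numbers of categories are bounded. The same bound is assumed in \cite{HLW,Z26}. The last section of \cite{Z24} asks how to screen conditionally on multiple confounders when the partial tables contain very few observations, and how to use the resulting measure for network learning. In this paper we find the sample size that these two tasks require. We start with the standard approach.

Let $Y$ be a response, $U$ a predictor and $V$ a confounder, where $U$ and $V$ may be vectors of categorical variables. Write $\pi_v=P(V=v)$ and $\pi_{uj|v}=P(U=u,Y=j\mid V=v)$, with $+$ denoting summation over an index. The conditional distance covariance proposed in \cite{Z24} is
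\begin{equation*}
\Delta(U,Y\mid V)=\sum_v\sum_{u,j}(\pi_{uj|v}-\pi_{u+|v}\pi_{+j|v})^2 .
\end{equation*}
We measure signal strength on the total variation scale, by
\begin{align*}
\delta(U,Y\mid V)&=\sum_v\pi_v\sum_{u,j}|\pi_{uj|v}-\pi_{u+|v}\pi_{+j|v}|\\
&=E\|P(Y=\cdot\mid U,V)-P(Y=\cdot\mid V)\|_1 .
\end{align*}
Canonne et al.\ \cite{CDKS} tested $\delta=0$ against $\delta\ge\epsilon$ with a weighted estimate of $\Delta$; see also \cite{KNBW,SST}. If every variable has $I$ categories, there are $d$ confounders and $\epsilon$ is fixed, their sample size is of order $I^{\max\{(3d+4)/4,\,(6d+4)/7\}}$. Using this test in the PC algorithm \cite{SGS} gives the best dependence on $I$ that we know of for networks with unrestricted probability tables. For trees, analyses of the Chow--Liu algorithm give $I^3$ \cite{BGPV} and, with improved estimates of mutual information, $I^2/\log I$ \cite{JHW}. Regression methods for undirected networks \cite{WSD,VML} assume bounded interactions.

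Our statistic adds the residuals $\pi_{uj|v}-\pi_{u+|v}\pi_{+j|v}$ over the strata first, and squares afterwards. Residuals from different strata can cancel, so this is not an omnibus test of conditional independence. The main observation is that they cannot cancel in the comparisons on which screening and network learning depend. With $K$ variables and $M=I^d$ strata, the resulting sample size is
\begin{equation}\label{rate}
n_*=(M^2J^2\log K)^{1/3}+(M^6J^2\log K)^{1/7}.
\end{equation}
For fixed $d$, fixed small $\epsilon$ and $20d\le K\le\exp\{(MJ)^{1/6}\}$, we prove that $n_*$ is the minimax order for conditional screening, assuming only that at most $d$ features are relevant (Theorem 2). With $J=I$, it is also the minimax order for strongly faithful Bayesian networks of bounded degree and in-degree at most $d$, up to $(\log I)^{4/7}$ when $d\ge3$ (Theorem 3). Table 1 lists the exponents of $I$. When $d\ge3$ and $K$ is fixed, the network can be learned although almost all partial tables are empty.

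\begin{table}[ht]
\centering
\begin{tabular}{l|cccc}
\hline
 & $d=1$ & $d=2$ & $d=3$ & $d\ge4$\\ \hline
Parameters in one probability table & $2$ & $3$ & $4$ & $d+1$\\
The conditional independence test of \cite{CDKS} & $7/4$ & $5/2$ & $13/4$ & $(6d+4)/7$\\
Lower bound for all such tests (Theorem 4) & $5/3$ & $7/3$ & $3$ & $(6d+4)/7$\\
Screening and network learning (Theorems 2, 3) & $4/3$ & $2$ & $20/7$ & $(6d+2)/7$\\ \hline
\end{tabular}
\caption{Exponents of $I$ when $J=I$ and all other parameters are fixed. The last row is sharp. For $d=1$, the exponent $7/4$ is known to be sharp for testing \cite{CDKS}.}
\end{table}

Gao et al.\ \cite{GWBA} showed that learning poly-forests and testing conditional independence have matching rates in several models. Table 1 shows that the two problems separate when the number of categories grows and the tables are unrestricted.

Several ingredients are borrowed. Pooling over strata is the idea of the Mantel--Haenszel test \cite{MH}, and a relative of the generalized covariance measure \cite{SP}. Recombining observations within strata to obtain a two-sample problem appears in \cite{SST}. Our weights are the flattening weights of \cite{DK}. The masking of light cells by heavy ones in the lower bounds follows \cite{Val,DK,CDKS}. The exponent $6/7$ was found in \cite{CDKS} for binary $U$ and $Y$, and the first term of (\ref{rate}) has the form of the two-sample rate in \cite{DGKPP}. Our network algorithm removes one node at a time, as in \cite{MAGK}. To our knowledge, the inequalities that exclude cancellation (Lemmas 2 and 4), the construction for sparse strata with many response categories (Lemma 3(ii)), and the resulting minimax rates are new.

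Section 2 defines the statistic and bounds its size and power. Sections 3 and 4 treat screening and networks, and Section 5 describes what remains open. The longer proofs are in the Appendix.

\section{Null tail and power of the pooled statistic}
Suppose that $U$ and $V$ take at most $M$ values each, that $Y$ takes at most $J\ge2$ values, and that we have $n$ i.i.d.\ observations. Put $m=n/6$ and take three disjoint batches whose sizes are independent Poisson$(m)$ variables. If the sizes add up to more than $n$, which has probability at most $e^{-m}$, the statistic is set to zero. Expectations below refer to the batches without this truncation.

Within each batch and each level of $V$, pair the first observation with the second, the third with the fourth, and so on. For a pair $(U,Y),(U',Y')$, draw a fair sign. Record the cell $(U,Y)$ if the sign is $+1$, and the cell $(U,Y')$ if it is $-1$. For a cell $s=(u,j)$, let $N_s^{(b)}$ be the number of records from batch $b$, and let $R_s^{(b)}$ be the sum of their signs. If $\omega_v$ is the expected number of pairs at level $v$, then
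\begin{equation}\label{r}
r_s:=ER^{(b)}_s=\frac12\sum_v\omega_v(\pi_{uj|v}-\pi_{u+|v}\pi_{+j|v}).
\end{equation}
With $w_s=1/(1+N_s^{(1)})$ and $f_s=w_sR_s^{(2)}$, define
\begin{equation*}
\widehat\Delta_P=\sum_sw_sR_s^{(2)}R_s^{(3)},\qquad
Z=\frac{\widehat\Delta_P}{(\sum_sf_s^2N_s^{(3)})^{1/2}},
\end{equation*}
where $0/0=0$. Given the weights, $\widehat\Delta_P$ is unbiased for the pooled distance covariance $\sum_sw_sr_s^2$.

Lemma 1 describes the number of pairs in a stratum (see A.1 for the proof).
\begin{Lem}
Let $N$ be Poisson with mean $\ell>0$, and let $\omega=E\lfloor N/2\rfloor$. Then
\begin{equation*}
\frac{\ell^2}{2(1+\ell)}\le\omega\le\frac\ell2,\qquad Ez^{\lfloor N/2\rfloor}\le e^{\omega(z-1)}\quad\text{for all }z>0.
\end{equation*}
\end{Lem}
Taking $\ell=m\pi_v$ and using the Cauchy--Schwarz inequality, we get, for all $\epsilon_v\ge0$,
\begin{equation}\label{cs}
\sum_v\omega_v\epsilon_v^2\ge\frac{m^2}{2(m+M)}\Big(\sum_v\pi_v\epsilon_v\Big)^2 .
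\end{equation}

We call a table $g=(g_s)$ a \emph{witness of strength} $\beta$ if
\begin{equation*}
\sum_sg_s^2\le MJ,\qquad \max_s|g_s|\le\log(1+J),\qquad \langle r,g\rangle\ge\frac{\beta m^2}{m+M}.
\end{equation*}
The next lemma shows that pooling preserves the signal when $U$ contains all the information that $V$ has about $Y$.

\begin{Lem}
If $Y\ind V\mid U$ and $\delta(U,Y\mid V)\ge\epsilon$, there is a witness of strength $\epsilon^2/8$.
\end{Lem}
\begin{proof}
Let $A_u=P(Y=\cdot\mid U=u)$, $B_v=P(Y=\cdot\mid V=v)$ and $g(u,j)=\log\{1+JA_u(j)\}$. The two norm bounds hold because $\log^2(1+x)\le x$ and $A_u(j)\le 1$. The assumption gives $\pi_{uj|v}=\pi_{u+|v}A_u(j)$, and hence $E(A_U\mid V=v)=B_v$. By (\ref{r}),
\begin{equation*}
\langle r,g\rangle=\frac12\sum_v\omega_vE\big[\langle A_U-B_v,\ \log(1+JA_U)-\log(1+JB_v)\rangle\mid V=v\big],
\end{equation*}
since the term containing $\log(1+JB_v)$ has conditional mean zero. For $a,b>0$ we have $(a-b)(\log a-\log b)\ge2(a-b)^2/(a+b)$. The inner product is therefore at least
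\begin{equation*}
\sum_j\frac{2\{A_U(j)-B_v(j)\}^2}{A_U(j)+B_v(j)+2/J}\ge\frac12\|A_U-B_v\|_1^2 .
\end{equation*}
Now apply Jensen's inequality and (\ref{cs}) with $\epsilon_v=E(\|A_U-B_v\|_1\mid V=v)$.
\end{proof}

Theorem 1 gives a valid analytical p-value, and shows that a witness is enough for power (see A.2 for the proof).
\begin{Thm}
(a) If $Y\ind U\mid V$, then $P(Z>x)\le e^{-x^2/2}$ for every $x>0$ and every $n$.

(b) There is an absolute constant $C_1$ with the following property. Let $t\ge1$, suppose that there is a witness of strength $\beta\in(0,1]$, that $m\ge\{t+\log(MJ)\}^4$, and that
\begin{equation*}
m\ge\begin{cases}C_1\beta^{-4/7}(M^6J^2t)^{1/7}&\text{if }m\le M,\\
C_1\beta^{-4}\{(M^2J^2t)^{1/3}+t\log^4(1+J)\}&\text{if }m>M.\end{cases}
\end{equation*}
Then $P(Z\le\sqrt{2t})\le7e^{-t}$.
\end{Thm}

From now on $M=I^d$ with $I\ge2$ and $d\ge1$, and $t=(4d+3)\log K$. We call a statistic \emph{significant} if $Z>\sqrt{2t}$. Each procedure below uses a fixed family of at most $K^{4d+1}$ statistics. For $K\ge20$, a union bound shows that the following event has probability at least $1-1/K$:
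\begin{itemize}
\item[$\mathcal E$:] every statistic to which Theorem 1(b) applies is significant, and none to which Theorem 1(a) applies is significant.
\end{itemize}

\section{Conditional feature screening}
\subsection{Problem formulation}
Let $X=(X_1,\dots,X_K)$ be features with at most $I$ categories each, and let $Y$ have at most $J$ categories. The loss incurred by keeping only the features in $S$ is
\begin{equation*}
\mathcal L(S)=E\|P(Y=\cdot\mid X)-P(Y=\cdot\mid X_S)\|_1 .
\end{equation*}
We use two conditions.
\begin{itemize}
\item[(C1)] $Y\ind X\mid X_{S_*}$ for some set $S_*$ with $|S_*|\le d$.
\item[(C2)] $K\ge20d$ and $\log K\le(MJ)^{1/6}$.
\end{itemize}
Condition (C1) defines the true model conditionally, whereas \cite{Z24} defines it marginally. It places no restriction on the distribution of $X$ or on the way in which $Y$ depends on $X_{S_*}$. Condition (C2) specifies the range of $K$ in which our bounds match.

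For $|S|,|T|\le d$, let $Z(S,T)$ be the statistic of Section 2 with $V=X_S$ and $U=X_T$. We accept $S$ if no $Z(S,T)$ is significant. Let $\widehat S$ be an accepted set of smallest size, or the empty set if none is accepted. This rule needs $O(K^{2d})$ statistics, each computed by sorting and counting. Its only tuning parameter is $d$.

\subsection{Theoretical results}
\begin{Thm}
Assume (C2), and let $n_*$ be given by (\ref{rate}).

(a) For $0<\epsilon\le1$ there is $C=C(d,\epsilon)$ such that, under (C1) and for $n\ge Cn_*$,
\begin{equation*}
P[\mathcal L(\widehat S)<\epsilon]\ge1-1/K.
\end{equation*}
If, in addition, $\mathcal L(S)\ge\epsilon$ whenever $|S|\le d$ and $S\not\supseteq S_*$, then $P[\widehat S=S_*]\ge1-1/K$.

(b) There is $c=c(d)>0$ such that, if $\epsilon\le10^{-3}$ and $1\le n\le cn_*$, every rule $\widetilde S$ selecting at most $d$ features has $P[\mathcal L(\widetilde S)<\epsilon]\le2/3$ for some distribution satisfying (C1).
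\end{Thm}
\begin{proof}[Proof of (a)]
We work on $\mathcal E$. By (C1), $Y\ind X_T\mid X_{S_*}$ for all $T$, so $S_*$ is accepted. Suppose that $\mathcal L(S)\ge\epsilon$, and take $V=X_S$ and $U=X_{S_*}$. Then $Y\ind V\mid U$ and $\delta(U,Y\mid V)=\mathcal L(S)$, so Lemma 2 gives a witness of strength $\epsilon^2/8$. By (C2), both $\{t+\log(MJ)\}^4$ and $t\log^4(1+J)$ are at most $C(d)(MJ)^{2/3}$. Theorem 1(b) therefore applies, and $S$ is rejected. Under the additional assumption every accepted set contains $S_*$, so the smallest one is $S_*$.
\end{proof}

All our lower bounds come from the next lemma, which is proved in A.3. Part (b) of Theorem 2 is deduced from it in A.4. We write $[H]=\{1,\dots,H\}$.

\begin{Lem}
There are absolute constants $c_0,C_0>0$ with the following property. Let $M$ and $K'$ be positive integers, let $H$ and $J$ be even, and suppose that either
\begin{equation*}
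\text{(i)}\ \ m\le c_0MJ,\ \ \Gamma=\frac{m^3}{M^2J^2H},\qquad\text{or}\qquad
\text{(ii)}\ \ m\le c_0M,\ \ \Gamma=\frac{m^7}{M^6J^2H^2}.
\end{equation*}
Then there are random measures $\mu_0,\dots,\mu_{K'}$ for $(W,X_1,\dots,X_{K'},Y)\in[M]\times[H]^{K'}\times[J]$, each of total mass at least $m$, such that:
\begin{itemize}
\item[(a)] Under the normalized $\mu_0$, the variables $X_1,\dots,X_{K'},Y$ are mutually independent given $W$. Under the normalized $\mu_k$, $k\ge1$, this holds with $(X_k,Y)$ regarded as one variable.
\item[(b)] For $k\ge1$, the normalized $\mu_k$ has $\delta(X_k,Y\mid W)\ge1/500$ with probability at least $1-2e^{-c_0m}$.
\item[(c)] If $Q_k$ is the unconditional law of a Poisson process with intensity $\mu_k$, then for $k,l\ge1$,
\begin{equation*}
1+\chi^2(Q_k\|Q_0)\le e^{C_0\Gamma},\qquad\int\sqrt{dQ_k\,dQ_l}\ge e^{-C_0\Gamma}.
\end{equation*}
\end{itemize}
\end{Lem}

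Case (ii) uses partial tables in which a row effect and a column effect are added, where independence would multiply them. To notice the difference one needs four observations in a stratum, two tied in the feature and two others tied in the response. For $H=2$ there are about $n^4/(M^3J)$ such configurations. Heavy strata add noise of order $\sqrt n$ to this count, and the maximum over $K$ features raises it to $\sqrt{n\log K}$. Equating the two gives the second term of (\ref{rate}).

\section{Network learning}
\subsection{Problem formulation}
Let $X_1,\dots,X_K$ have at most $I$ categories each, and put $J=I$. Suppose that their distribution factorizes along an unknown directed acyclic graph (DAG) $G$. Two DAGs are Markov equivalent if they have the same adjacencies and the same unshielded colliders, and equivalent DAGs describe the same distributions \cite{SGS}. We want to find a DAG equivalent to $G$, under the following conditions.
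\begin{itemize}
\item[(C3)] Every node has at most $d$ parents and at most $D$ neighbors, where $D\ge d+1$.
\item[(C4)] Let $a\ne b$, $a,b\notin S$ and $|S|\le d$. If $a$ and $b$ are adjacent or have a common child in $S$, then $\delta(X_a,X_b\mid X_S)\ge\epsilon$.
\end{itemize}
Condition (C4) is a total variation version of the strong faithfulness used to analyze the PC algorithm \cite{KB}, imposed only on neighbors and on parents of a common child. It depends on $G$ only through its equivalence class. Zero probabilities are allowed, and no ordering of the nodes is given.

For $|S|,|T|\le d$ and $a\notin S\cup T$, let $Z(a;S,T)$ be the statistic with $Y=X_a$, $V=X_S$ and $U=X_T$. Start from $\mathcal V=\{1,\dots,K\}$. While $\mathcal V$ is nonempty, find $a\in\mathcal V$ and $S\subseteq\mathcal V\setminus\{a\}$ with $|S|\le d$ such that:
\begin{itemize}
\item[(R1)] no $Z(a;S,T)$ with $T\subseteq\mathcal V\setminus\{a\}$ is significant;
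\item[(R2)] $Z(b;T,T\cup\{b'\})$ is significant whenever $b,b'$ are distinct members of $S\cup\{a\}$, $T$ is a set of other members of $S\cup\{a\}$, and $a\in T\cup\{b,b'\}$.
\end{itemize}
Declare $S$ to be the parent set of $a$, and remove $a$ from $\mathcal V$. The procedure fails if there is no such pair. Otherwise it returns a DAG $\widehat G$. For fixed $d$, the running time is polynomial in $K$ and $n$.

\subsection{Theoretical results}
Lemma 2 is not enough to analyze (R1), because a node with children can depend on more than $d$ other nodes. Lemma 4 shows that sets $T$ of size at most $d$ still expose every wrong choice of $S$ (see A.5 for the proof).

\begin{Lem}
Let $X_{\mathcal V}$ factorize along a DAG satisfying (C3). Suppose that $S\subseteq\mathcal V\setminus\{a\}$, $|S|\le d$ and $\delta(X_{\mathcal V\setminus\{a\}},X_a\mid X_S)\ge\epsilon$, where $0<\epsilon\le1$. Then some $Z(a;S,T)$ with $T\subseteq\mathcal V\setminus\{a\}$ and $|T|\le d$ has a witness of strength
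\begin{equation*}
\frac{\epsilon^2}{32(D+1)\log(1/\tau)},\qquad\text{where }\tau=\frac{m\epsilon^2}{4(D+1)(m+M)}.
\end{equation*}
\end{Lem}

This leads to our result on networks (see A.6 for the proof).
\begin{Thm}
Assume (C2) with $J=I$, so that
\begin{equation*}
n_*=I^{(2d+2)/3}(\log K)^{1/3}+I^{(6d+2)/7}(\log K)^{1/7}.
\end{equation*}
Let $\kappa=1$ if $d\le2$ and $\kappa=(\log I)^{4/7}$ if $d\ge3$.

(a) For $0<\epsilon\le1$ there is $C=C(d,D,\epsilon)$ such that, under (C3) and (C4) and for $n\ge C\kappa n_*$, the DAG $\widehat G$ is Markov equivalent to $G$ with probability at least $1-1/K$.

(b) There is $c=c(d)>0$ such that, if $\epsilon\le10^{-3}$ and $1\le n\le cn_*$, every procedure finds the equivalence class with probability at most $2/3$ for some network satisfying (C3) and (C4).
\end{Thm}
Under these conditions, the minimax sample size has the exact order $I^{4/3}(\log K)^{1/3}$ for forests and $I^2(\log K)^{1/3}$ for networks with at most two parents per node.

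The last theorem compares these rates with the cost of one general-purpose test (see A.7 for the proof).
\begin{Thm}
Let $X$ and $Y$ have $I$ categories and let $W$ have $I^d$ levels. Suppose that a test based on $n\ge1$ observations has size at most $1/3$ for all distributions with $X\ind Y\mid W$, and power at least $2/3$ for all distributions with $\delta(X,Y\mid W)\ge1/500$. Then
\begin{equation*}
n\ge c\max\big\{I^{(2d+3)/3},\ \min(I^d,I^{(6d+4)/7})\big\}
\end{equation*}
for an absolute constant $c>0$.
\end{Thm}
For every $d$, this exponent exceeds the last row of Table 1 by at least $1/7$. For $d\ge4$ it matches the upper bound of \cite{CDKS}. Related lower bounds for well-filled strata are given in \cite{CDKS,SST}.

\section{Discussion and conclusions}
The conditional distance covariance of \cite{Z24} looks for dependence inside each partial table. For screening and network learning this is more than is needed. A wrong conditioning set is exposed by a competitor taken from the true model, and against that competitor the residuals of different strata cannot cancel. Pooling them attains the optimal exponent in the number of categories.

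The results have several limits. Our constants are not optimized, we have not run simulations, and we do not claim that the dependence on $\epsilon$ is sharp. The factor $(\log I)^{4/7}$ in Theorem 3 may be an artifact of the smoothing in Lemma 4. Condition (C4), like other forms of strong faithfulness, is a real restriction. Finally, the power guarantees use the assumption that the sparse model is correct. The pooled statistic keeps its level for every conditionally independent distribution, but it should not be used alone as an omnibus test. How the sample size changes when the model holds only approximately is an open question.

\section*{Appendix}
\subsection*{A.1. Proof of Lemma 1}
Since $P(N\text{ odd})=(1-e^{-2\ell})/2$, we have $2\omega=\ell-(1-e^{-2\ell})/2$. The bounds on $\omega$ follow from $1\ge e^{-2\ell}\ge(1-\ell)/(1+\ell)$.

The second claim is a comparison by relative log-concavity, as in \cite{Whitt}. Let $p_i=P(\lfloor N/2\rfloor=i)$, and let $q_i$ be the Poisson$(\omega)$ probabilities. Then
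\begin{equation*}
p_i=e^{-\ell}\frac{\ell^{2i}(2i+1+\ell)}{(2i+1)!},\qquad
\frac{p_i}{q_i}=e^{\omega-\ell}\Big(\frac{\ell^2}{2\omega}\Big)^i\frac{2i+1+\ell}{1\cdot3\cdots(2i+1)}.
\end{equation*}
This ratio is log-concave in $i$ and tends to zero, so $\{i:p_i>q_i\}$ is a nonempty finite interval $[i_1,i_2]$. Let $h$ be the affine function that agrees with the convex function $z^i$ at $i_1$ and $i_2+1$. Then $(p_i-q_i)\{z^i-h(i)\}\le0$ for every $i$. As $p$ and $q$ have the same mean, summing gives $\sum_ip_iz^i\le\sum_iq_iz^i=e^{\omega(z-1)}$.\qed

\subsection*{A.2. Proof of Theorem 1}
(a) Under $Y\ind U\mid V$, a record at level $v$ has the cell distribution $\pi_{u+|v}\pi_{+j|v}$ whichever its sign. Condition on the first two batches and on the recorded cells of the third. The signs in the third batch are then independent and fair, and $\widehat\Delta_P$ is their weighted sum. The squared weights add up to $\sum_sf_s^2N_s^{(3)}$, so Hoeffding's inequality gives the claim. Truncation only replaces $Z$ by zero.

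(b) We analyze the untruncated batches, and $C$ denotes absolute constants. Put $\lambda_s=EN_s^{(b)}$, so that $|r_s|\le\lambda_s$ and $\sum_s\lambda_s\le m/2$. Put $\nu=t+\log(MJ)$.

\emph{Step 1: comparison with Poisson counts.} The strata of a batch are independent. Given their number, the records in a stratum are i.i.d. Let $h$ be any real function of the cell and the sign, and let $z_v$ be the mean of $e^h$ for a record at level $v$. By Lemma 1,
\begin{equation}\label{pd}
E\exp\Big(\sum_{\rm records}h\Big)\le\exp\Big\{\sum_v\omega_v(z_v-1)\Big\}.
\end{equation}
The right side is the value that the left side would have if the counts of all cell--sign combinations were independent Poisson variables with the same means. The usual Chernoff bounds for Poisson sums therefore hold. In particular, for a fixed table $f$, each of the inequalities
\begin{equation}\label{bern}
\langle f,R^{(b)}-r\rangle\ge-\Big(2t\sum_s\lambda_sf_s^2\Big)^{1/2}-t\|f\|_\infty,\qquad
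\sum_sf_s^2N_s^{(b)}\le2\sum_s\lambda_sf_s^2+t\|f\|_\infty^2
\end{equation}
fails with probability at most $e^{-t}$.

\emph{Step 2: the weights.} Let $a_s=w_s(\lambda_s+N_s^{(2)})$, which bounds both $|f_s|$ and $|w_sr_s|$. By (\ref{pd}) and a union bound, with probability at least $1-2e^{-t}$ every cell satisfies
\begin{equation*}
N_s^{(1)}\ge\lambda_s/2-\nu,\qquad N_s^{(2)}\le2\lambda_s+\nu .
\end{equation*}
On this event, $a_s\le13$ if $\lambda_s\ge4\nu$. In all other cells, $a_s\le13\nu$ and $\lambda_sa_s^2\le B:=676\nu^3$.

Since $(1+x)^2\le2e^x$ for $x\ge0$, we always have
\begin{equation*}
a_s^2\le\phi_s:=2(1+\lambda_s)^2w_s^2\exp\{N_s^{(2)}/(1+\lambda_s)\}.
\end{equation*}
Also, $w_s^2=\int_0^\infty x\exp\{-x(1+N_s^{(1)})\}\,dx$. Hence $\prod_s(1+2\lambda_s\phi_s/B)$ is a nonnegative mixture of exponentials of linear functions of the counts. By (\ref{pd}), its mean is at most its mean under independent Poisson counts. For a Poisson$(\lambda)$ variable $N$,
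\begin{equation*}
E(1+N)^{-2}\le\min(1,2/\lambda^2),\qquad Ee^{N/(1+\lambda)}\le e^2,
\end{equation*}
so the Poisson mean of $\phi_s$ is at most $C$. Using $e^{\min(x,1)}\le1+2x$, we obtain
\begin{equation*}
E\exp\Big\{B^{-1}\sum_s\min(\lambda_sa_s^2,B)\Big\}\le e^{Cm/B}.
\end{equation*}
The sum in the exponent is thus at most $Cm+Bt$, except with probability $e^{-t}$. Since $\nu^4\le m$, with probability at least $1-3e^{-t}$ we have
\begin{equation}\label{wts}
\sum_s\lambda_sa_s^2\le Cm,\qquad\max_sa_s\le13\nu.
\end{equation}

\emph{Step 3: conclusion.} With $\Lambda=\sum_sw_sr_s^2$, write
\begin{equation*}
\widehat\Delta_P=\Lambda+\langle wr,R^{(2)}-r\rangle+\langle f,R^{(3)}-r\rangle .
\end{equation*}
Apply (\ref{bern}), conditionally on the earlier batches, to the last two terms and to the denominator of $Z$. Together with (\ref{wts}), this shows that with probability at least $1-7e^{-t}$ there is no truncation and
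\begin{equation*}
\widehat\Delta_P\ge\Lambda-C\sqrt{mt},\qquad\sum_sf_s^2N_s^{(3)}\le Cm.
\end{equation*}
It remains to show that $\Lambda/\sqrt{mt}$ is large. Let $g$ be the witness and $L=\log(1+J)$. By the Cauchy--Schwarz inequality,
\begin{equation*}
\Lambda\ge\frac{\langle r,g\rangle^2}{\sum_s(1+N_s^{(1)})g_s^2}\ge\frac{\beta^2m^4}{(m+M)^2(MJ+6mL^2)}.
\end{equation*}
If $m\le M$, this is at least $\beta^2m^4/(28M^3J)$, because $L^2\le J$. If $m>M$, it is at least $(\beta^2/28)\min\{m^2/(MJ),m/L^2\}$. In both cases the hypothesis, with $C_1\ge1$, gives $\Lambda\ge\sqrt{C_1mt}/28$. A large $C_1$ completes the proof.\qed

\subsection*{A.3. Proof of Lemma 3}
Densities in this proof are relative to uniform distributions. Split $[H]$ into $H/2$ couples. A \emph{pattern} $\xi:[H]\to\{-1,1\}$ takes opposite values on the two members of each couple, with independent fair orientations. A list $x_1,\dots,x_N$ has a \emph{tie} if two of its entries lie in the same couple. A nonempty product $\prod_i\xi(x_i)$ has mean zero unless its arguments have a tie, and a uniform list has a tie with probability at most $N^2/H$. Patterns $\eta$ on $[J]$ are defined in the same way.

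Each measure is built independently on \emph{units}. In case (i) the units are the pairs $(w,y)$, and $\rho=m/(MJ)$. In case (ii) they are the levels $w$, and $\rho=m/M$. We take $c_0\le1/2$. A unit is \emph{heavy}, with mass $1$, with probability $\rho$. Otherwise it is \emph{light}, with mass $\rho$. The total mass is at least $m$, and it is at most $3m$ except with probability $e^{-m/3}$.

We list the $N$ observed points of a unit in random order and denote their law by $q_k$. Then $Q_k$ is a product of copies of $q_k$. In both constructions, given $N$, the features other than $X_k$ are independent of the remaining data and have the same law under $q_0$ and $q_k$. We can therefore omit them when computing $\chi^2(q_k\|q_0)$.

\emph{Case (i).} Under $\mu_0$, the features are independent and uniform in every unit. Under $\mu_k$, the feature $X_k$ instead has density $1+\xi/2$ in each light unit, with a fresh pattern. Property (a) is immediate.

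For (b), group the units into $MJ/2$ pairs, each having a common $w$. With probability at least $1/8$, both units in a pair are light and their patterns differ on at least half of $[H]$. The two conditional laws of $X_k$ are then at $L_1$ distance at least $1/2$. By the triangle inequality, such a pair contributes at least $\rho/2$ to $\delta$ before normalization. By a Chernoff bound there are at least $MJ/32$ such pairs, except with probability $e^{-MJ/128}$. When the total mass is at most $3m$, this gives $\delta\ge1/192$.

For (c), the density of $q_k-q_0$ at $(N;x_1,\dots,x_N)$ is
\begin{equation*}
(1-\rho)e^{-\rho}\frac{\rho^N}{N!}\Big[E\prod_i\{1+\xi(x_i)/2\}-1\Big].
\end{equation*}
The bracket is at most $2^N$ in absolute value and vanishes without a tie. Heavy units give $q_0\ge\rho/(eN!)$. Hence
\begin{equation*}
\chi^2(q_k\|q_0)\le e\sum_{N\ge2}\frac{\rho^{2N-1}4^N}{N!}\cdot\frac{N^2}H\le\frac{C\rho^3}H .
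\end{equation*}

\emph{Case (ii).} Under $\mu_0$, the variables $X_1,\dots,X_{K'},Y$ are independent within each unit. Their densities are drawn independently of one another and of the mass of the unit. Each is of one of three equally likely types:
\begin{equation*}
\text{flat: }1;\qquad\text{rough: }1+\xi(x)/2;\qquad\text{spiked: }\tfrac12+\tfrac H4\mathbf 1\{x\in\text{a uniformly chosen couple}\}.
\end{equation*}
For $Y$ we use $J$ and $\eta$ in place of $H$ and $\xi$. To obtain $\mu_k$, we make two changes in the light units. If the types of $(X_k,Y)$ are (rough, flat), their joint density is replaced by $1$. If the types are (flat, rough), it is replaced by the additive density
\begin{equation*}
1+\xi(x)/2+\eta(y)/2,
\end{equation*}
with independent patterns. Property (a) is again immediate.

The additive density differs from the product of its margins by $\xi\eta/4$, which has $L_1$ norm $1/4$. Each unit is light and additive with probability at least $1/18$. Thus at least $M/36$ units are of this kind, except with probability $e^{-M/144}$. When the total mass is at most $3m$, this gives $\delta\ge1/432$, which proves (b).

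For (c), the density of $q_k-q_0$ is $(1-\rho)e^{-\rho}\rho^N\Theta/(9N!)$, where, with $\xi_i=\xi(x_i)$ and $\eta_i=\eta(y_i)$,
\begin{align*}
\Theta&=E\Big[\prod_i\Big(1+\frac{\xi_i}2+\frac{\eta_i}2\Big)-\prod_i\Big(1+\frac{\xi_i}2\Big)-\prod_i\Big(1+\frac{\eta_i}2\Big)+1\Big]\\
&=\sum_{F,F'}2^{-|F|-|F'|}\,E\prod_{i\in F}\xi_i\ E\prod_{i\in F'}\eta_i .
\end{align*}
The sum runs over disjoint nonempty subsets $F,F'$ of $[N]$. So $|\Theta|\le2^N$, and $\Theta=0$ unless $N\ge4$ and both lists have a tie.

If the $x_i$ have a tie, their density under the spiked type is at least $(2/H)(H/4)^22^{-(N-2)}=2^{-N}H/2$. The same holds for the $y_i$, with $J$ in place of $H$. Heavy units with two spiked types therefore give $q_0\ge\rho\,4^{-N}HJ/(36eN!)$ wherever $\Theta\ne0$. Consequently,
\begin{equation*}
\chi^2(q_k\|q_0)\le C\sum_{N\ge4}\frac{\rho^{2N-1}16^N}{N!\,HJ}\cdot\frac{N^4}{HJ}\le\frac{C\rho^7}{H^2J^2}.
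\end{equation*}

In both cases, let $\chi$ denote the bound for one unit. The number of units times $\chi$ equals $C\Gamma$, which gives the first inequality in (c). By the triangle inequality for Hellinger distance, $\int\sqrt{dq_k\,dq_l}\ge1-2\chi$. For small $c_0$ we have $\chi\le1/4$, so $1-2\chi\ge e^{-4\chi}$. Multiplying over the units gives the second inequality.\qed

\subsection*{A.4. Proof of Theorem 2(b)}
We first make a reduction that is also used in A.6. By (C2), $n_*\le2MJ$, so $1\le n\le cn_*$ forces $MJ\ge1/(2c)$. Put $m=C_2(n+\log K)$ for a large absolute constant $C_2$. Since $\log K\le n_*/\sqrt{MJ}$, the ratio $m/n_*$ is as small as we wish when $c$ is small.

We apply Lemma 3 with $H=2$, and with $M$ and $J$ reduced by factors bounded in terms of $d$. If $M<J^2\log K$, then $n_*\le2(M^2J^2\log K)^{1/3}\le2MJ$, and we use case (i). Otherwise $n_*\le2(M^6J^2\log K)^{1/7}\le2M$, and we use case (ii). In either case the restriction on $m$ holds, and
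\begin{equation}\label{small}
\Gamma\le c'\log K,
\end{equation}
where $c'\to0$ as $c\to0$. A procedure for $n$ observations can be run on $n$ points chosen at random from the Poisson process. For large $C_2$, the probability that there are fewer than $n$ points or that Lemma 3(b) fails is at most $K^{-2}$.

For screening, let $W=(W_1,\dots,W_d)\in[I]^{d-1}\times[\lfloor I/2\rfloor]$, let $Y$ have $2\lfloor J/2\rfloor$ categories, and put $K'=K-d+1$. The features are $W_1,\dots,W_{d-1}$ and $F_l=(W_d,X_l)$ for $l\le K'$. Under $\mu_k$, Condition (C1) holds with the features $W_1,\dots,W_{d-1},F_k$.

If $S$ omits $F_k$, the law of $Y$ given the selected features is a function $h$ of $W$ and $(X_l)_{l\ne k}$. Given these variables, $A=P(Y=\cdot\mid W,X_k)$ has mean $B=P(Y=\cdot\mid W)$. By the triangle inequality and Jensen's inequality,
\begin{equation*}
\delta(X_k,Y\mid W)=E\|A-B\|_1\le2E\|A-h\|_1=2\mathcal L(S).
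\end{equation*}
A rule that succeeds with probability above $2/3$ for all distributions would thus satisfy $Q_k(F_k\in\widetilde S)\ge2/3-K^{-2}$ for every $k$. On the other hand, the Cauchy--Schwarz inequality and $|\widetilde S|\le d$ give
\begin{equation*}
\frac1{K'}\sum_kQ_k(F_k\in\widetilde S)\le\Big\{\frac{e^{C_0\Gamma}}{K'}\sum_kQ_0(F_k\in\widetilde S)\Big\}^{1/2}\le\Big(\frac{d\,e^{C_0\Gamma}}{K'}\Big)^{1/2}.
\end{equation*}
We have $K'/d\ge19$, and (\ref{small}) gives $e^{C_0\Gamma}\le(K'/d)^{1/2}$ for small $c$. The right side is then at most $19^{-1/4}<0.48$, a contradiction.\qed

\subsection*{A.5. Proof of Lemma 4}
Let $P_k(x_k\mid x_{\pa(k)})$ be the conditional probability tables. Let $\mathcal C$ consist of $a$ and its children, so that $|\mathcal C|\le D+1$. For $k\in\mathcal C$, define
\begin{equation*}
T_k=(\{k\}\cup\pa(k))\setminus\{a\},\qquad g_k=\log(1+IP_k/\tau).
\end{equation*}
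Then $|T_k|\le d$, and $g_k$ is a function of $(x_{T_k},x_a)$. Let $r^{(k)}$ be the table (\ref{r}) for $Z(a;S,T_k)$.

Write $X=X_{\mathcal V\setminus\{a\}}$, $A_x=P(X_a=\cdot\mid X=x)$ and $B_v=P(X_a=\cdot\mid X_S=v)$. In the factorization of $P$, replace $P_k$ by $P_k+\tau/I$ for every $k\in\mathcal C$, and call the result $\widetilde P$. Then $\widetilde P\ge P$. Summing out the variables in reverse topological order shows that $\widetilde P$ has total mass at most $(1+\tau)^{D+1}$. For $P(x)>0$, put
\begin{equation*}
\widetilde A_x(j)=\widetilde P(x,j)/P(x),\qquad z(x)=\sum_j\widetilde A_x(j).
\end{equation*}
Thus $\widetilde A_x\ge A_x$, $z\ge1$, and $E\log z(X)\le(D+1)\tau$ by Jensen's inequality.

Only the factors indexed by $\mathcal C$ involve $x_a$. Hence $\log\widetilde A_x(j)-\sum_{k\in\mathcal C}g_k$ does not depend on $j$, and
\begin{equation*}
\sum_{k\in\mathcal C}\langle r^{(k)},g_k\rangle=\frac12\sum_v\omega_vE\big[\langle A_X-B_v,\log\widetilde A_X\rangle\mid X_S=v\big].
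\end{equation*}
Let $\mathcal H$ denote Shannon entropy. Monotonicity gives $\langle A_x,\log\widetilde A_x\rangle\ge-\mathcal H(A_x)$, and Gibbs' inequality gives $\langle B_v,\log\widetilde A_x\rangle\le-\mathcal H(B_v)+\log z(x)$. With $\epsilon_v=E(\|A_X-B_v\|_1\mid X_S=v)$, Pinsker's inequality gives
\begin{equation*}
\mathcal H(B_v)-E[\mathcal H(A_X)\mid X_S=v]=E[\mathrm{KL}(A_X\|B_v)\mid X_S=v]\ge\epsilon_v^2/2.
\end{equation*}
Using (\ref{cs}), $\omega_v\le m\pi_v/2$ and $\log z\ge0$, we conclude that
\begin{equation*}
\sum_{k\in\mathcal C}\langle r^{(k)},g_k\rangle\ge\frac{m^2\epsilon^2}{8(m+M)}-\frac{m(D+1)\tau}4=\frac{m^2\epsilon^2}{16(m+M)}.
\end{equation*}
One of the terms on the left is at least a fraction $1/(D+1)$ of this bound.

Finally, put $L_0=\log(1/\tau)\ge1$. We have $0\le g_k\le L_0+\log(1+IP_k)$, so the sum of squares of $g_k$ is at most $4MIL_0^2$ and its maximum is at most $2L_0\log(1+I)$. Therefore $g_k/(2L_0)$ is the required witness.\qed

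\subsection*{A.6. Proof of Theorem 3}
(a) The witness in Lemma 4 has strength at least $c(d,D,\epsilon)$ if $m>M$, and at least $c(d,D,\epsilon)/\log I$ if $1\le m\le M$. For $d\le2$ we have $n_*\ge M$, so only the first case occurs when $C$ is large. As in the proof of Theorem 2(a), Theorem 1(b) therefore applies to all the witnesses given by Lemmas 2 and 4. We work on $\mathcal E$.

We maintain the following invariant. There is a DAG $G'$, equivalent to $G$ and satisfying (C3), in which each removed node has its declared parents and has no child in $\mathcal V$. It holds initially with $G'=G$, and at the end it says that $\widehat G$ is equivalent to $G$. Under the invariant, $X_{\mathcal V}$ factorizes along the induced graph $G'_{\mathcal V}$. Graphical terms below refer to this induced graph.

First, an admissible pair exists. Let $a$ have no children and let $S=\pa(a)$. Then (R1) holds by the Markov property. In (R2), the nodes $b$ and $b'$ are adjacent or have the common child $a\in T$. Condition (C4) applies, and so does Lemma 2, because $V=X_T$ is a function of $U=X_{T\cup\{b'\}}$.

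Conversely, let $(a,S)$ satisfy (R1) and (R2). The \emph{blanket} of $a$ consists of its neighbors and the other parents of its children. We prove three facts.

\emph{$S$ contains the blanket of $a$.} Otherwise $S$ misses a neighbor $b$, or it contains all neighbors and misses another parent $b$ of a child. In both cases (C4) gives $\delta(X_b,X_a\mid X_S)\ge\epsilon$. Replacing $X_b$ by $X_{\mathcal V\setminus\{a\}}$ cannot decrease $\delta$, so Lemma 4 contradicts (R1).

\emph{Every $b\in S$ is adjacent to $a$.} Suppose not, and restrict the graph to $a$, $b$ and their ancestors. This subgraph has no common child of $a$ and $b$. The blanket $T$ of $a$ in it therefore satisfies $T\subseteq S\setminus\{b\}$ and $X_a\ind X_b\mid X_T$. This contradicts (R2).

\emph{Every child $b$ of $a$ is adjacent to every other $b'\in S$.} Suppose not. The later of $b$ and $b'$ in a topological order comes after $a$ and is adjacent to $a$, so it is a child of $a$. Its parent set $T$ contains $a$, lies in $S\cup\{a\}$, and satisfies $X_b\ind X_{b'}\mid X_T$. This again contradicts (R2).

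If $a$ has children, let $b$ be the first in a topological order. The three facts give $\pa(b)=\pa(a)\cup\{a\}$. Reversing such an edge, called a covered edge, produces an equivalent DAG \cite[Lemma 1]{Chi}. The reversal exchanges the in-degrees of $a$ and $b$ and leaves the other parent sets unchanged, so it preserves the invariant. We repeat the argument until $a$ has no children in $\mathcal V$. Its parent set is then $S$, and the invariant holds after $a$ is removed.

(b) Use the reduction in A.4, which also shows that $I$ is large when $c$ is small. Apply Lemma 3 with $K'=2$, where $Y$ and each of $W_1,\dots,W_d$ have $2\lfloor I/2^{2d+3}\rfloor$ categories. Consider the $d+2$ nodes
\begin{equation*}
W_1,\dots,W_{d-1},\quad F_1=(W_d,X_1),\quad F_2=(W_d,X_2),\quad Y.
\end{equation*}
For $k=1,2$, let $G_k$ be the complete DAG on the first $d+1$ nodes in this order, together with arrows into $Y$ from $W_1,\dots,W_{d-1}$ and $F_k$. These two DAGs satisfy (C3), are not equivalent, and have no unshielded colliders. The normalized $\mu_k$ factorizes along $G_k$.

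To enforce (C4), append independent fair bits to the variables, in the same way for both values of $k$:
\begin{itemize}
\item for each edge common to $G_1$ and $G_2$, give one bit to both endpoints;
\item give one further bit to each of $F_1$, $F_2$ and $Y$, the same bit for all three;
\item for each $i<d$, give a bit $u_i$ to $F_1$, a bit $v_i$ to $F_2$, and $u_i+v_i\bmod2$ to $W_i$ and $Y$.
\end{itemize}
Each node receives at most $2d+1$ bits, so it has at most $I$ categories. The bits of $Y$ are functions of the bits of its parents in either graph, so the factorization is preserved.

For a common edge, the shared bit gives $\delta\ge1$ for every conditioning set. Now consider the edge $F_k\to Y$ and a conditioning set $S$. If $F_{3-k}\notin S$, the bit shared by the three nodes gives $\delta\ge1$. If $F_{3-k}\in S$ and some $W_i\notin S$, the bits $u_i$ and $v_i$ give $\delta\ge1$. If $S$ contains all the other nodes, Lemma 3(a) gives $\delta\ge\delta(X_k,Y\mid W)$. Thus (C4) holds on the event in Lemma 3(b).

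Take $B=\lfloor K/(d+2)\rfloor\ge6$ independent copies of this network, with independent fair choices of $k$, and leave the remaining nodes isolated. Finding the equivalence class reveals all $B$ choices. A procedure that always succeeds with probability above $2/3$ would recover them from the $B$ Poisson processes with probability at least $2/3-BK^{-2}>0.6$.

By Le Cam's inequality and Lemma 3(c), the Bayes error for one choice is at least
\begin{equation*}
\frac14\Big(\int\sqrt{dQ_1\,dQ_2}\Big)^2\ge\frac14e^{-2C_0\Gamma}\ge\frac1{4\sqrt B},
\end{equation*}
where the last step uses (\ref{small}). By independence, all choices are recovered with probability at most $\exp(-\sqrt B/4)<0.55$. This is a contradiction.\qed

\subsection*{A.7. Proof of Theorem 4}
Apply Lemma 3 with $K'=1$, $M=I^d$, $H=J=2\lfloor I/2\rfloor$ and $m=C_2n$. If $n<cI^{(2d+3)/3}$, use case (i). If $n<c\min(I^d,I^{(6d+4)/7})$, use case (ii). For large $C_2$, the probability that there are fewer than $n$ points or that Lemma 3(b) fails is at most $0.05$. The rejection probabilities under $Q_1$ and $Q_0$ would then differ by at least $1/3-0.1$. For small $c$, however, the restriction on $m$ holds and the total variation distance between these laws is at most $\frac12(e^{C_0\Gamma}-1)^{1/2}\le0.1$, a contradiction.\qed

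\begin{thebibliography}{99}
\bibitem{BS} Berrett, T. B. and Samworth, R. J. (2021). USP: an independence test that improves on Pearson's chi-squared and the $G$-test. \emph{Proc. R. Soc. A} 477.
\bibitem{BGPV} Bhattacharyya, A., Gayen, S., Price, E. and Vinodchandran, N. V. (2021). Near-optimal learning of tree-structured distributions by Chow--Liu. \emph{STOC}.
\bibitem{CDKS} Canonne, C. L., Diakonikolas, I., Kane, D. M. and Stewart, A. (2018). Testing conditional independence of discrete distributions. \emph{STOC}. arXiv:1711.11560.
\bibitem{Chi} Chickering, D. M. (1995). A transformational characterization of equivalent Bayesian network structures. \emph{UAI}.
\bibitem{DGKPP} Diakonikolas, I., Gouleakis, T., Kane, D. M., Peebles, J. and Price, E. (2021). Optimal testing of discrete distributions with high probability. \emph{STOC}. arXiv:2009.06540.
\bibitem{DK} Diakonikolas, I. and Kane, D. M. (2016). A new approach for testing properties of discrete distributions. \emph{FOCS}.
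\bibitem{GWBA} Gao, M. et al.\ (2025). Optimal structure learning and conditional independence testing. Preprint.
\bibitem{HLW} Huang, D., Li, R. and Wang, H. (2014). Feature screening for ultrahigh dimensional categorical data with applications. \emph{J. Bus. Econ. Stat.} 32.
\bibitem{JHW} Jiao, J., Han, Y. and Weissman, T. (2016). Beyond maximum likelihood: boosting the Chow--Liu algorithm for large alphabets. \emph{Asilomar Conference on Signals, Systems and Computers}.
\bibitem{KB} Kalisch, M. and B\"uhlmann, P. (2007). Estimating high-dimensional directed acyclic graphs with the PC-algorithm. \emph{J. Mach. Learn. Res.} 8.
\bibitem{KNBW} Kim, I., Neykov, M., Balakrishnan, S. and Wasserman, L. (2023). Conditional independence testing for discrete distributions: beyond $\chi^2$- and $G$-tests. arXiv:2308.05373.
\bibitem{MH} Mantel, N. and Haenszel, W. (1959). Statistical aspects of the analysis of data from retrospective studies of disease. \emph{J. Natl. Cancer Inst.} 22.
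\bibitem{MAGK} Mokhtarian, E., Akbari, S., Ghassami, A. and Kiyavash, N. (2021). A recursive Markov boundary-based approach to causal structure learning. \emph{KDD Workshop on Causal Discovery}.
\bibitem{SST} Seyfried, J., Sen, S. and Tomamichel, M. (2025). Testing (conditional) mutual information. arXiv:2506.03894.
\bibitem{SP} Shah, R. D. and Peters, J. (2020). The hardness of conditional independence testing and the generalised covariance measure. \emph{Ann. Statist.} 48.
\bibitem{SGS} Spirtes, P., Glymour, C. and Scheines, R. (2000). \emph{Causation, Prediction, and Search}, 2nd ed. MIT Press.
\bibitem{Val} Valiant, P. (2011). Testing symmetric properties of distributions. \emph{SIAM J. Comput.} 40.
\bibitem{VML} Vuffray, M., Misra, S. and Lokhov, A. Y. (2020). Efficient learning of discrete graphical models. \emph{NeurIPS}. arXiv:1902.00600.
\bibitem{Whitt} Whitt, W. (1985). Uniform conditional variability ordering of probability distributions. \emph{J. Appl. Probab.} 22.
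\bibitem{WSD} Wu, S., Sanghavi, S. and Dimakis, A. G. (2019). Sparse logistic regression learns all discrete pairwise graphical models. \emph{NeurIPS}. arXiv:1810.11905.
\bibitem{Z19} Zhang, Q. (2019). Independence test for large sparse contingency tables based on distance correlation. \emph{Statist. Probab. Lett.} 148.
\bibitem{Z24} Zhang, Q. (2024). On the properties of distance covariance for categorical data: robustness, sure screening, and approximate null distributions. arXiv:2403.17882.
\bibitem{Z26} Zhang, Q. (2026). Categorical distance correlation under general encodings and its application to high-dimensional feature screening. arXiv:2601.13454.
\end{thebibliography}
\end{document}
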